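# A Superlinear Transition Lower Bound for Full Numerical Rank Automata over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what it costs to reduce the weighted automaton of a sample to the numerical rank of its Hankel matrix. We construct sets of at most $V$ two-letter words, over an alphabet that grows with $V$, for which every automaton that realizes the sample exactly with the minimum number $r$ of states has $\Omega(V^{5/4}/\log^{7/4}V)$ transitions. With at most $r^{2/3}$ additional states, $2V$ transitions suffice. The reason is that a sparse 0/1 matrix need not have a sparse rank factorization. On our samples, Gaussian elimination attains the lower bound up to a logarithmic factor.

## 1 Introduction

Spectral learning builds a weighted automaton (WA) by factorizing a Hankel matrix of sample statistics (Hsu et al., 2012; Balle et al., 2012). This matrix is large and very sparse, so the method usually begins by selecting a small sub-block of it.

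Quattoni et al. (2017) select the sub-block by maximum matching, which makes its order the *structural* rank of the matrix. Zhao and Penn go further with a divide-and-conquer algorithm that can reach the *numerical* rank, the least number of states in a WA that realizes the sample. They aim to do so without much increase in training or testing time. They also report that the echelon forms in their experiments stay sparse, and they expect a sparse implementation to benefit from this. It is therefore natural to ask whether the numerical rank can always be reached by a model that is about as small as the sample.

Particular factorizations are known to destroy sparsity. Most sparse patterns suffer quadratic fill under every elimination order, if cancellation is ignored (Lipton et al., 1979). Every reduced echelon form of the parity-check matrix of a good low-density code (Gallager, 1962) is dense. Neither fact answers our question, because a matrix $M$ with independent rows still has the sparse rank factorization $I\cdot M$. A minimal WA may use any basis of its state space (see Kiefer, 2020), and a lower bound must cover all such bases.

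The closest result that we know is due to Kumar and Volk (2021). They give explicit $n\times n$ matrices that need $\Omega(n^2)$ non-zero entries in every product of two square matrices, one of which is invertible. We share their idea of using a constraint on the factors to confine vectors to a subspace. Their matrices, however, have no sparse vector in their row space, whereas ours must be sparse themselves. For Boolean nondeterministic automata, trade-offs between states and transitions were proved by Domaratzki and Salomaa (2008). We know of no earlier superlinear lower bound on the rank factorizations of a sparse matrix, or on the minimal WAs of a sample, in terms of the size of the input.

In this paper, we give a polynomial gap. For some sets of at most $V$ two-letter words, every minimal WA has $\Omega(V^{5/4}/\log^{7/4}V)$ transitions, while a WA whose order is the structural rank needs only $2V$. No choice of basis or factorization avoids this. Allowing $s\le V^{1/4}$ spare states weakens our bound only by a factor $O(s+1)$. The result concerns exact realization over a growing alphabet, as in a word-level bigram model, and the samples are obtained by the probabilistic method.

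## 2 Preliminaries

### 2.1 Notation

Matrices are real. We write $|x|$ and $\mathrm{nnz}(M)$ for the numbers of non-zero entries of a vector and a matrix, and call $x$ *$k$-sparse* if $|x|\le k$. The submatrix on rows $P$ and columns $Q$ is $M(P,Q)$. The *nullity* of $M$ is $\dim\ker M$.

A *factorization of width $q$* is an identity $M=FB$ in which $F$ has $q$ columns. Its *size* is $\mathrm{nnz}(F)+\mathrm{nnz}(B)$. It is a *rank factorization* if $q=\mathrm{rank}(M)$.

The *zero-pattern* of a list of polynomials at a point records which of them vanish there. We use the following theorem.

**Fact** (Rónyai et al., 2001). *Over any field, $m$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{md+v}{v}$ zero-patterns.*

### 2.2 Weighted Automata

A WA with $q$ states over $\Sigma$ consists of vectors $\alpha_0,\alpha_\infty\in\mathbb R^q$ and matrices $T_\sigma\in\mathbb R^{q\times q}$ for $\sigma\in\Sigma$. It computes
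$$f(\sigma_1\cdots\sigma_m)=\alpha_0^\top T_{\sigma_1}\cdots T_{\sigma_m}\alpha_\infty .$$
Its number of *transitions* is $\sum_\sigma\mathrm{nnz}(T_\sigma)$. It *realizes* a sample $W$ if $f(x)$ is the relative frequency of $x$ in $W$ for every word $x$.

### 2.3 Hankel Matrices and Underlying Graphs

The Hankel matrix $\mathbf H(W)$ has a row for each prefix $p$ and a column for each suffix $p'$ of the sample, and its entry there is the relative frequency of $pp'$. Its rank is the least number of states in a WA that realizes $W$ (Carlyle and Paz, 1971; Fliess, 1974). We call a WA with that many states *minimal*.

The *structural rank* $\nu(M)$ of a matrix is the size of a maximum matching in the bipartite graph of its non-zero entries.

A non-zero 0/1 matrix $M$ defines the sample
$$W(M)=\{a_ib_j : M(i,j)=1\},$$
where the $a_i$ and $b_j$ are distinct symbols. It has $\mathrm{nnz}(M)$ words. Grouping the prefixes by length makes its Hankel matrix block diagonal. The blocks are a single row, a multiple of $M$ with its zero rows and columns removed, and a single column. Hence
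$$\mathrm{rank}\,\mathbf H(W(M))=\mathrm{rank}(M)+2,\qquad \nu(\mathbf H(W(M)))=\nu(M)+2. \tag{1}$$

## 3 Properties of Hankel matrices

We first translate between automata and factorizations.

**Proposition 1.** *If a WA with $q$ states and $t$ transitions realizes $W(M)$, then $M$ has a factorization of width $q$ and size at most $t$. Conversely, a factorization of width $q$ and size $t$ gives a WA with $q+2$ states and $t$ transitions that realizes $W(M)$.*

*Proof.* Let row $i$ of $F$ be $\mathrm{nnz}(M)\,\alpha_0^\top T_{a_i}$, and let column $j$ of $B$ be $T_{b_j}\alpha_\infty$. Then $FB=M$. These vectors have at most $\mathrm{nnz}(T_{a_i})$ and $\mathrm{nnz}(T_{b_j})$ non-zero entries, respectively.

For the converse, take an initial state, $q$ middle states and a final state. Row $i$ of $F$ gives the $a_i$-transitions into the middle states, and column $j$ of $B$ gives the $b_j$-transitions out of them. The initial weight is $1/\mathrm{nnz}(M)$. □

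The next proposition records two standard upper bounds, one for each notion of rank.

**Proposition 2.** *Let $M$ have nullity $z$.*

*(a) $M$ has a factorization of width $\nu(M)$ and size at most $2\,\mathrm{nnz}(M)$.*

*(b) Gaussian elimination gives a rank factorization of size at most $\mathrm{nnz}(M)+(z+1)\,\mathrm{rank}(M)$.*

*Proof.* By König's theorem, $\nu(M)$ rows and columns cover all non-zero entries. Assign each entry to one line that covers it. Each line then contributes a rank-one term, one of whose factors is a unit vector. The total size is at most $\mathrm{nnz}(M)+\nu(M)$, which proves (a).

For (b), let $F$ consist of the pivot columns of $M$, and let $B$ consist of the non-zero rows of its reduced row echelon form. Each row of $B$ is supported on its pivot and the $z$ non-pivot columns. □

Our lower bound rests on excluding the following object.

**Definition.** A *$\tau$-system of size $t$* for $M$ is a pair of matrices $(X,Y)$ such that $YMX=I_t$, every column of $MX$ is $\tau$-sparse, and every row of $YM$ is $\tau$-sparse.

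Deleting corresponding columns of $X$ and rows of $Y$ leaves a $\tau$-system.

**Proposition 3.** *Let $n$ be a multiple of 4. Suppose that $\mathrm{rank}(M)\ge n$ and that $M$ has no $\tau$-system of size $3n/4$. For $0\le s\le n/8$, every factorization of width $\mathrm{rank}(M)+s$ has size at least $n\tau/(8(s+1))$.*

*Proof.* Let $M=FB$ have width $q=\mathrm{rank}(M)+s$. Call an index $i\le q$ *light* if column $i$ of $F$ and row $i$ of $B$ each have at most $\tau/(s+1)$ non-zero entries. Let $L$ be the set of light indices.

The column space of $B$ and the row space of $F$ both have codimension at most $s$ in $\mathbb R^q$. We can therefore choose $J_1\subseteq L$, with $|J_1|\le s$, whose unit vectors span all $e_i$ with $i\in L$ modulo the column space of $B$. Next choose $J_2\subseteq L\setminus J_1$, with $|J_2|\le s$, whose unit vectors span all $e_i$ with $i\in L\setminus J_1$ modulo the row space of $F$.

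For each $i\in L'=L\setminus(J_1\cup J_2)$, there are then vectors $x_i,y_i$ such that $Bx_i-e_i$ is supported on $J_1$ and $F^\top y_i-e_i$ is supported on $J_2$. Since $L'$, $J_1$ and $J_2$ are disjoint,
$$y_j^\top Mx_i=(F^\top y_j)^\top(Bx_i)=\delta_{ij}\qquad(i,j\in L').$$
The vector $Mx_i=F(Bx_i)$ is a combination of at most $s+1$ light columns, so it is $\tau$-sparse. The same holds for $y_i^\top M$.

We have found a $\tau$-system of size $|L'|\ge|L|-2s$, so $|L|<3n/4+2s$. As $q\ge n+s$, more than $n/4-s\ge n/8$ indices are not light. Each contributes more than $\tau/(s+1)$ to the size. □

## 4 A Sample Whose Minimal Automata Are Large

### 4.1 A High Level Description of the Construction

Throughout this section, $n$ is a sufficiently large multiple of 4 and $z$ is an integer with $\ln^2n\le z\le n^{2/3}$. We set
$$k=\left\lceil\sqrt{z/\ln n}\,\right\rceil,\qquad \tau=\left\lfloor\frac{z}{30\ln n}\right\rfloor .$$
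Then $2\le k\le n^{1/3}$ and $\tau=\Theta(z/\log n)$.

We start from a sparse invertible $n\times n$ *core* $U$. We add a sparse *border* of $z$ rows $R$ and $z$ columns $C$, and fill the corner so that the rank does not grow:
$$M_0=\begin{pmatrix}U&C\\ R&RU^{-1}C\end{pmatrix}=\begin{pmatrix}U\\ R\end{pmatrix}U^{-1}\begin{pmatrix}U&C\end{pmatrix}. \tag{2}$$
The corner is dense, but it has only $z^2$ entries.

In a rank factorization, the columns of $F$ must lie in the column space of $M_0$ and the rows of $B$ in its row space. Thus $F=\binom UR X$ and $B=Y\,(U\ \ C)$, where $YUX=I$.

A random core carries more information than $k$-sparse $X$ and $Y$ can hold. So many columns of $X$ or rows of $Y$ have more than $k$ non-zero entries. By itself, this says only that $X$ and $Y$ are nearly as large as $U$.

The border amplifies the loss. It turns each such vector into a column of $F$ or a row of $B$ with more than $\tau=\Theta(k^2)$ non-zero entries, although the border itself has only about $z/k$ entries per coordinate.

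We carry this out in subsection 4.2. In subsection 4.3, we replace the integer corner by zeros and ones.

### 4.2 Simple Case with Integer Entries

The first lemma is a counting argument in the style of Valiant (1977). Zero-patterns handle the real parameters, as they do in the minrank bound of Alon et al. (2020).

**Lemma 1.** *There is a 0/1 matrix $A$ of order $n/2$, with $\mathrm{nnz}(A)\le 80nk\ln n$, for which*
$$U=\begin{pmatrix}I&0\\ A&I\end{pmatrix}$$
*has the following property. There are no matrices $X$ with $k$-sparse columns and $Y$ with $k$-sparse rows such that $YUX=I_{3n/4}$.*

*Proof.* Let the entries of $A$ be independent, each equal to 1 with probability $p=160k\ln n/n\le1/2$.

Suppose that such $X$ and $Y$ exist. Let $X_1$ consist of the first $n/2$ rows of $X$, and $Y_2$ of the last $n/2$ columns of $Y$. Then
$$Y_2AX_1=I-YX .$$
Both $X$ and $Y$ have rank $3n/4$, so $X_1$ and $Y_2$ have rank at least $n/4$. Choose index sets $P,P',Q,Q'$, each of size $n/4$, such that $\hat Y=Y_2(P',P)$ and $\hat X=X_1(Q,Q')$ are invertible.

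Let $A^\circ$ be $A$ with the block $P\times Q$ set to zero, and let
$$D=(I-YX-Y_2A^\circ X_1)(P',Q').$$
Then $\hat Y\,A(P,Q)\,\hat X=D$. Multiplying by adjugates gives
$$\mathrm{adj}(\hat Y)\,D\,\mathrm{adj}(\hat X)=\det(\hat Y)\det(\hat X)\,A(P,Q). \tag{3}$$

A *shape* consists of the four index sets together with, for each column of $X$ and each row of $Y$, a set of $k$ positions containing its support. There are at most $2^{4n}n^{2kn}\le n^{3kn}$ shapes.

Fix a shape and condition on $A^\circ$. The left side of (3) is now a fixed list of $n^2/16$ polynomials of degree at most $n/2$. Their variables are the $v\le2kn$ entries of $X$ and $Y$ that the shape allows. By the Fact, the number of their zero-patterns is at most
$$\binom{n^3/32+v}{v}\le n^{6kn}.$$
The determinants in (3) are non-zero and $A$ is a 0/1 matrix, so the zero-pattern determines $A(P,Q)$. This block is independent of $A^\circ$. It takes any given value with probability at most $(1-p)^{n^2/16}\le n^{-10kn}$.

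Summing over zero-patterns and shapes, $X$ and $Y$ exist with probability at most $n^{-kn}$. The mean of $\mathrm{nnz}(A)$ is $40nk\ln n$, so by Markov's inequality the bound on $\mathrm{nnz}(A)$ fails with probability at most $1/2$. Some $A$ therefore has both properties. □

The second lemma supplies the border. It holds for every invertible core.

**Lemma 2.** *For every invertible $n\times n$ matrix $U$, there is a $z\times n$ 0/1 matrix $R$, with $\mathrm{nnz}(R)\le2nz/k$, such that every $x\in\mathbb R^n$ with $|Ux|\le\tau$ and $|Rx|\le\tau$ is $k$-sparse.*

*Proof.* Let the entries of $R$ be independent, each equal to 1 with probability $1/k$. We first show that, for a row $\rho$ of $R$ and a fixed $x$ with $|x|>k$,
$$\Pr[\rho x\ne0]\ge1/4. \tag{4}$$
Choose $k$ positions in the support of $x$ and condition on the other entries of $\rho$. Let $c$ be their contribution to $\rho x$. If $c\ne0$, it suffices that all $k$ remaining entries vanish, which has probability $(1-1/k)^k\ge1/4$. If $c=0$, it suffices that exactly one of them equals 1, which has probability $(1-1/k)^{k-1}\ge1/4$.

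Now fix a set $J$ of $\tau$ coordinates and a set $J'$ of $\tau$ rows of $R$. We bound the probability that some $x$ with $|x|>k$ has $Ux$ supported on $J$ and $Rx$ supported on $J'$.

Let $\mathcal X_0$ be the $\tau$-dimensional space of all $x$ with $Ux$ supported on $J$. Reveal the rows $\rho_1,\dots,\rho_{z-\tau}$ outside $J'$ one at a time, and put
$$\mathcal X_i=\{x\in\mathcal X_{i-1}:\rho_ix=0\}.$$
Call step $i$ *idle* if $\mathcal X_{i-1}$ contains a vector that is not $k$-sparse and yet $\mathcal X_i=\mathcal X_{i-1}$. By (4), each step is idle with probability at most $3/4$, conditionally on the earlier rows.

If the vector $x$ exists, it lies in every $\mathcal X_i$, so each step is either idle or lowers the dimension. At most $\tau$ steps lower the dimension, so at least $z-2\tau$ steps are idle. This has probability at most
$$\binom{z-\tau}{\tau}(3/4)^{z-2\tau}\le n^{\tau}(3/4)^{z/2}.$$
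There are at most $n^{2\tau}$ choices of $J$ and $J'$. The total failure probability is therefore at most
$$n^{3\tau}(3/4)^{z/2}\le e^{0.1z-0.14z}=o(1).$$
By Markov's inequality, the bound on $\mathrm{nnz}(R)$ fails with probability at most $1/2$. □

Take $U$ from Lemma 1. Take $R$ from Lemma 2 applied to $U$, and $C^\top$ from Lemma 2 applied to $U^\top$. Define $M_0$ by (2).

**Proposition 4.** *The matrix $M_0$ has rank $n$ and nullity $z$, and it has no $\tau$-system of size $3n/4$. Outside the corner, it is a 0/1 matrix with $O(n\sqrt{z\log n})$ ones. The corner entries are integers of absolute value at most $n^2$.*

*Proof.* The rank and nullity follow from (2). Outside the corner, the number of ones is at most
$$n+80nk\ln n+4nz/k=O(n\sqrt{z\log n}).$$
The inverse of $U$ is obtained by replacing $A$ with $-A$. Its entries therefore lie in $\{0,\pm1\}$, which bounds the corner.

Suppose that $(X_0,Y_0)$ is a $\tau$-system of size $3n/4$. Put
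$$X=U^{-1}\begin{pmatrix}U&C\end{pmatrix}X_0,\qquad Y=Y_0\begin{pmatrix}U\\ R\end{pmatrix}U^{-1}.$$
By (2),
$$M_0X_0=\begin{pmatrix}UX\\ RX\end{pmatrix},\qquad Y_0M_0=\begin{pmatrix}YU&YC\end{pmatrix},\qquad YUX=Y_0M_0X_0=I .$$
Lemma 2 and the first two identities show that the columns of $X$ and the rows of $Y$ are $k$-sparse. The third identity then contradicts Lemma 1. □

### 4.3 General Case

To obtain a set of words, we write the corner in binary. This needs auxiliary rows and columns, which could give a factorization new freedom. We remove that freedom by repeating each auxiliary row $\tau+1$ times.

**Proposition 5.** *There is a 0/1 matrix $M$ with*
$$\mathrm{nnz}(M)=O\big(n\sqrt{z\log n}+z^2\log n\big),\qquad n\le\mathrm{rank}(M)\le n+O(z\log n),$$
*that has nullity $z$ and no $\tau$-system of size $3n/4$.*

*Proof.* Let $\ell=\lceil\log_2(n^2+1)\rceil$, and regard the columns as variables. Keep the first $n$ variables of $M_0$. Replace each of the last $z$ variables by $3\ell$ variables $u_i,v_i,v'_i$, where $0\le i<\ell$. For each such group, introduce the equations
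$$u_i+v_i=0,\qquad u_i+v'_i=0\qquad(0\le i<\ell),$$
$$u_{i+1}+v_i+v'_i=0\qquad(0\le i<\ell-1).$$
Their solutions are exactly $u_i=2^iy$ and $v_i=v'_i=-2^iy$, where $y$ is arbitrary. We identify $y$ with the replaced variable.

Let $E$ be the matrix that maps the old variables to these values of the new ones, acting as the identity on the first $n$. It is injective, and each of its rows has at most one non-zero entry. Let $G$ be the 0/1 matrix that lists every equation $\tau+1$ times. Then $\ker G$ is the column space of $E$.

Rewrite each row of $M_0$ in the new variables. An entry $c\ge0$ in a replaced column becomes the binary digits of $c$, placed on the $u_i$. An entry $c<0$ becomes the binary digits of $-c$, placed on the $v_i$. The result is a 0/1 matrix $M_1$ with $M_1E=M_0$. Define
$$M=\begin{pmatrix}M_1\\ G\end{pmatrix},\qquad\text{so that}\qquad ME=\begin{pmatrix}M_0\\ 0\end{pmatrix}.$$

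We have $\ker M=E(\ker M_0)$. Thus $M$ has nullity $z$ and rank $n+(3\ell-1)z$. The corner contributes at most $\ell z^2$ ones and $G$ contributes at most $7\ell z(\tau+1)$. Every other entry of $M_0$ contributes as before. This gives the bound on $\mathrm{nnz}(M)$.

Finally, let $(X,Y)$ be a $\tau$-system for $M$. If a column of $X$ violated an equation, the corresponding column of $MX$ would have at least $\tau+1$ non-zero entries. Hence $GX=0$, and $X=EX_0$ for some $X_0$. Let $Y_0$ consist of the columns of $Y$ that multiply $M_1$. Then
$$MX=\begin{pmatrix}M_0X_0\\ 0\end{pmatrix},\qquad Y_0M_0=(YM)E,\qquad Y_0M_0X_0=YMX=I .$$
Multiplying a row vector by $E$ cannot increase its number of non-zero entries. So $(X_0,Y_0)$ is a $\tau$-system for $M_0$ of the same size, and Proposition 4 excludes size $3n/4$. □

### 4.4 Transition Complexity

#### 4.4.1 Transition Complexity of Minimal Automata

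**Theorem 1.** *Let $n$ be a sufficiently large multiple of 4, and let $z$ be an integer with $\ln^2n\le z\le n^{2/3}$. There is a set $W$ of $O(n\sqrt{z\log n}+z^2\log n)$ two-letter words, over an alphabet depending on $n$ and $z$, whose Hankel matrix has rank $r$ with $n\le r\le(1+o(1))n$, such that the following hold with absolute implied constants.*

1. *For $0\le s\le z$, every WA with at most $r+s$ states that realizes $W$ has*
$$\Omega\left(\frac{nz}{(s+1)\log n}\right)$$
*transitions.*
2. *Gaussian elimination gives a WA with $r$ states and $O(nz)$ transitions that realizes $W$.*
3. *The structural rank $\nu$ of $\mathbf H(W)$ is at most $r+z$, and some WA with $\nu$ states and at most $2|W|$ transitions realizes $W$.*

*Proof.* Let $W=W(M)$, with $M$ from Proposition 5. By (1), $r=\mathrm{rank}(M)+2$.

For part 1, Proposition 1 turns the WA into a factorization of $M$ whose size is at most the number of transitions. Its width exceeds $\mathrm{rank}(M)$ by at most $s+2\le n/8$. By Proposition 3, its size is at least $n\tau/(8(s+3))$.

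Part 2 follows from Propositions 2(b) and 1, since $\mathrm{nnz}(M)=O(nz)$.

For part 3, $M$ has $\mathrm{rank}(M)+z$ columns, which bounds $\nu(M)$. Now apply (1) and Propositions 2(a) and 1. □

Parts 1 and 2 determine the size of the best minimal WA within a factor $O(\log n)$. Removing the $z$ redundant columns costs about $n$ transitions per column, up to that factor, in whatever basis it is done.

**Corollary 1.** *For every sufficiently large $V$, there is a set $W$ of at most $V$ two-letter words, over an alphabet depending on $V$, with the following properties. Let $r=\mathrm{rank}\,\mathbf H(W)$. For $0\le s\le V^{1/4}$, every WA with at most $r+s$ states that realizes $W$ has*
$$\Omega\left(\frac{V^{5/4}}{(s+1)\log^{7/4}V}\right)$$
*transitions. Some WA with at most $r+r^{2/3}$ states and at most $2V$ transitions realizes $W$.*

*Proof.* Take $z=\lfloor(n^2/\ln n)^{1/3}\rfloor$ in Theorem 1. The number of words is then at most $c\,n^{4/3}\ln^{1/3}n$ for an absolute constant $c$. Let $n$ be the largest multiple of 4 for which this quantity is at most $V$. Then
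$$\frac{nz}{\ln n}=\Theta\big(n^{5/3}\ln^{-4/3}n\big)=\Theta\big(V^{5/4}\log^{-7/4}V\big),$$
and $V^{1/4}\le z\le r^{2/3}$. □

#### 4.4.2 Complexity of Factorization

The same samples limit every algorithm that writes down a full-rank factorization explicitly.

**Corollary 2.** *For the samples of Corollary 1, $\mathbf H(W)$ has at most $3V$ non-zero entries, but each of its rank factorizations has size $\Omega(V^{5/4}/\log^{7/4}V)$. The same lower bound holds for the rank factorizations of the 0/1 matrix $M$. It also holds for the number of non-zero entries in the reduced row echelon form of $\mathbf H(W)$ or its transpose, under every ordering of the columns.*

*Proof.* Each word has three cuts, which gives the first claim. For $M$, apply Proposition 3 with $s=0$. A rank factorization of $\mathbf H(W)$ restricts, after scaling, to a factorization of $M$ of width $\mathrm{rank}(M)+2$, so Proposition 3 applies with $s=2$. Finally, the non-zero rows of the echelon form and the pivot columns form a rank factorization, and the pivot columns hold at most $3V$ non-zero entries. □

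The sparsity that Zhao and Penn observe therefore has no worst-case guarantee over large alphabets. Replacing elimination by another exact rank factorization cannot restore one.

These bounds concern the explicit model. They do not bound the time needed to choose the prefixes and suffixes of a basis, nor the size of a model that is stored implicitly and evaluated by solving linear systems. They also make no claim about low-rank approximations or about natural corpora.

## 5 Conclusions

We showed that, for two-letter words over a growing alphabet, passing from the structural rank to the numerical rank can save a vanishing fraction of the states while forcing a polynomial increase in the number of transitions. On our samples, Gaussian elimination is optimal up to a logarithmic factor.

Two questions remain open. For two-letter samples, the worst-case exponent lies between our $5/4$ and the value $2$ given by Proposition 2(b). For a fixed alphabet, the automaton can change its basis gradually over many layers, and our argument gives no lower bound.

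## References

Noga Alon, Igor Balla, Lior Gishboliner, Adva Mond, and Frank Mousset. 2020. The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics*, 235:63–77.

Borja Balle, Ariadna Quattoni, and Xavier Carreras. 2012. Local loss optimization in operator models: A new insight into spectral learning. In *Proceedings of ICML*.

Jack W. Carlyle and Azaria Paz. 1971. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5(1):26–40.

Michael Domaratzki and Kai Salomaa. 2008. Lower bounds for the transition complexity of NFAs. *Journal of Computer and System Sciences*, 74(7):1116–1130.

Michel Fliess. 1974. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53:197–222.

Robert G. Gallager. 1962. Low-density parity-check codes. *IRE Transactions on Information Theory*, 8(1):21–28.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480.

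Stefan Kiefer. 2020. Notes on equivalence and minimization of weighted automata. arXiv:2009.01217.

Mrinal Kumar and Ben Lee Volk. 2021. Lower bounds for matrix factorization. *Computational Complexity*, 30(1).

Richard J. Lipton, Donald J. Rose, and Robert E. Tarjan. 1979. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16(2):346–358.

Ariadna Quattoni, Xavier Carreras, and Matthias Gallé. 2017. A maximum matching algorithm for basis selection in spectral learning. In *Proceedings of AISTATS*, pages 1477–1485.

Lajos Rónyai, László Babai, and Murali K. Ganapathy. 2001. On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society*, 14(3):717–735.

Leslie G. Valiant. 1977. Graph-theoretic arguments in low-level complexity. In *Proceedings of MFCS*, pages 162–176.

Yibin Zhao and Gerald Penn. A full numerical rank basis selection algorithm for spectral learning.
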